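\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bO}{\mathbf{0}}

\begin{document}

\title{A short proof of the transcritical bifurcation theorem for network actSIS epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that an endemic equilibrium emerges in a transcritical bifurcation in the network actSIS model of Bizyaeva, Ordorica Arango, Zhou, Levin, and Leonard. We assume that the contact graph is strongly connected, that the risk responses are $C^1$ and positive at zero, and that an explicit coefficient is nonzero. A single factorization of the vector field gives the endemic branch, its direction, and its stability. No reduced equation or second derivative is needed. The center manifold theorem is cited only to place the finished branch on a center manifold. The proof corrects a factor of two in the coefficient as originally stated, and an example shows that the correction is necessary. The original bifurcation result for risk averters is unaffected.
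\end{abstract}

\section{Introduction}

A basic question about an epidemic model is what happens when the transmission rate crosses its threshold. In the SIS model, a stable endemic equilibrium (EE) grows out of the infection-free equilibrium (IFE). When behavior responds to infection, a small EE may instead be unstable and lie below the threshold. Bizyaeva et al.\ \cite{source} studied this question for network actSIS, an extension of the model of \cite{zhou} in which infection travels on one graph and information on another. Their main result, \cite[Theorem IV.2]{source}, identifies a transcritical bifurcation and determines its direction and stability.

Results of this kind are usually proved in one of three ways. The proofs in \cite{source,nod} compute a Lyapunov--Schmidt reduction to second order, recognize its normal form, and transfer stability back to the full system, citing \cite{GS} for each step. The criteria of \cite{vdDW,CCS}, used recently for risk awareness in \cite{MA}, rest on a second-order expansion of the flow on a center manifold. Crandall and Rabinowitz construct the branch by rescaling \cite{CR71} and obtain its stability by comparing the critical eigenvector with the tangent to the branch \cite{CR73}; see \cite{CF} for related results on matrix population models. In their standard forms, all three stability arguments assume at least two derivatives. The actSIS vector field is only assumed to have one.

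In this paper we argue directly from a factorization of the vector field. The rescaling behind it, and the use of the implicit function theorem to find the branch, are due to Crandall and Rabinowitz \cite{CR71}. The main saving is in the stability analysis. Differentiating the factorization along a ray shows exactly how the Jacobian acts on the equilibrium itself, and one inner product then gives the critical eigenvalue. Testing a Jacobian against a positive equilibrium is a familiar device for cooperative concave systems \cite{smith}. Near the threshold it works without cooperativity or concavity.

We make three contributions. First, we prove the bifurcation theorem for directed graphs and heterogeneous $C^1$ responses, under the standing assumptions of \cite{source} except that the communication graph need not be strongly connected. Second, we correct the coefficient in that theorem, which as printed can predict the wrong direction. Third, we add short arguments for the two companion results of \cite{source}: the comparison with SIS, here on any strongly connected contact graph, and a corrected stability test for identical risk averters on undirected regular graphs.

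\section{Background}

\subsection{Notation and preliminaries}

The relations $\succ$ and $\preceq$ between vectors hold entrywise, and $\rho$ denotes spectral radius. A matrix is \emph{Metzler} if it is nonnegative off the diagonal. Besides the implicit function theorem, we use three textbook facts.

\emph{(F1) Perron--Frobenius} \cite[Ch.~8]{HJ}. An irreducible Metzler matrix has an algebraically simple real eigenvalue $\lambda_{\max}$ with positive left and right eigenvectors. All other eigenvalues have smaller real part. For a nonnegative matrix, $\lambda_{\max}=\rho$.

\emph{(F2) Linearization} \cite[Ch.~4]{khalil}. An equilibrium of a $C^1$ vector field is locally exponentially stable if all eigenvalues of its Jacobian have negative real part. It is unstable if one has positive real part.

\emph{(F3) Continuity of a simple eigenvalue.} Let $J(r)$ be a real matrix, continuous in $r$. Suppose $0$ is an algebraically simple eigenvalue of $J(0)$ with real left eigenvector $\bz_0$, and the other eigenvalues have negative real part. For small $r$, $J(r)$ has a real eigenvalue $\lambda(r)\to0$ with a left eigenvector $\bz(r)\to\bz_0$, and the others keep negative real part. (Eigenvalues vary continuously, nonreal ones come in pairs, and limits of unit eigenvectors are eigenvectors.)

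One clause of the theorem mentions a center manifold. For that clause alone we also use the following.

\emph{(F4) Center manifold theorem} \cite{vdb}. Through an equilibrium of a $C^1$ vector field passes a locally invariant $C^1$ manifold that contains all sufficiently close equilibria. Its tangent space there is the generalized eigenspace of the eigenvalues with zero real part.

\subsection{The scalar SIS model}

The scalar SIS model factors as $\dot p=p\,G(p,\beta)$, where $G=\beta(1-p)-\delta$. Its nonzero equilibria solve $G=0$. Along them $d\beta/dp=-G_p/G_\beta$, and the linearization is
\begin{equation}
\partial_p(pG)=G+pG_p=pG_p. \label{eq:scalar}
\end{equation}
Since $G_\beta>0$, the sign of $G_p$ decides both direction and stability. This classical calculation is applied in \cite{HSK} to network models after a quasi-static reduction to one dimension. We will carry it out in the full state space.

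\section{Network actSIS Model}\label{sec:model}

Population $j\in\{1,\dots,N\}$ has infection level $p_j$ and perceived infection level $q_j$. The dynamics of \cite{source} are
\begin{align}
\dot p_j&=\beta(1-p_j)\alpha_j(q_j)(A\bp)_j-\delta_jp_j, \label{eq:p}\\
\tau\dot\bq&=-\bq+H\bp, \label{eq:q}
\end{align}
with $\beta,\delta_j,\tau>0$. Our $\beta,\bq,\tau$ are written $\bar\beta,\bp_s,\tau_s$ there. We assume the following throughout.
\begin{itemize}
\item The adjacency matrix $A\neq0$ of the contact graph is irreducible, so this graph is strongly connected.
\item The adjacency matrix $\hat A$ of the communication graph has row sums $\hat d_j>0$, and $H=\diag(\hat d_j)^{-1}\hat A$.
\item Each risk response $\alpha_j:[0,1]\to[0,1]$ is $C^1$, with $\alpha_j(0)>0$.
\end{itemize}
To see both halves of the bifurcating branch, we extend each $\alpha_j$ to negative arguments by its tangent line at $0$. The vector field $F(\bp,\bq,\beta)$ of \eqref{eq:p},\eqref{eq:q} is then $C^1$ near the IFE $(\bO,\bO)$. An EE is an equilibrium in $[0,1]^{2N}$ with $\bp\succ\bO$.

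\section{Bifurcation in the general model}

We first fix the quantities in the theorem. Let $D=\diag(\delta_j)$ and $\tilde A=\diag(\alpha_j(0))A$, and set
\[
\beta^*=1/\rho(\tilde AD^{-1}),\quad L_\beta=\beta\tilde A-D,\quad L=L_{\beta^*}.
\]
Applying (F1) to the similar matrices $D^{-1}\tilde A$ and $\tilde AD^{-1}$ gives $\bv,\bw\succ\bO$ with $L\bv=\bO$ and $\bw^TL=\bO^T$. Scale them so that $\bw^T\bv=1$. Put $\bar\bv=(\bv,H\bv)$, $K_0=\bw^T\tilde A\bv>0$, and
\begin{equation}
K=\sum_{j=1}^N w_j(A\bv)_j\big(\alpha_j'(0)(H\bv)_j-\alpha_j(0)v_j\big). \label{eq:K}
\end{equation}
The sign of $K$ does not depend on the scaling.

\begin{theorem}[Transcritical bifurcation]\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, the IFE of \eqref{eq:p},\eqref{eq:q} is locally exponentially stable for $\beta<\beta^*$ and unstable for $\beta>\beta^*$. If $K\ne0$, a transcritical bifurcation occurs at $\beta^*$, as follows.

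1) Near $(\bO,\bO,\beta^*)$, the equilibria consist exactly of the IFE and one $C^1$ curve $(\bp(r),H\bp(r),\beta(r))$, $|r|<\varepsilon$, with
\begin{equation}
\bp(r)=r\bv+o(r),\quad \beta(r)=\beta^*-\frac{\beta^*K}{K_0}\,r+o(r). \label{eq:branch}
\end{equation}

2) For $r\neq0$, this equilibrium is locally exponentially stable if $\beta(r)>\beta^*$ and unstable if $\beta(r)<\beta^*$. It is an EE exactly when $r>0$. Thus for $K<0$ the EE lie above $\beta^*$ and are locally exponentially stable, while for $K>0$ they lie below $\beta^*$ and are unstable.

3) The curve lies in a locally invariant center manifold tangent to $\spn(\bar\bv)\times\R$ at $(\bO,\bO,\beta^*)$, where $\R$ is the $\beta$-axis.
\end{theorem}

\begin{proof}
\emph{Threshold.} The Jacobian at the IFE is
\begin{equation}
\begin{pmatrix}L_\beta&0\\ H/\tau&-I/\tau\end{pmatrix}. \label{eq:J0}
\end{equation}
Let $\by\succ\bO$ be the right eigenvector of $L_\beta$ from (F1). Then
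\[
\lambda_{\max}(L_\beta)\,\bw^T\by=\bw^TL_\beta\by=(\beta-\beta^*)\,\bw^T\tilde A\by.
\]
So $\lambda_{\max}(L_\beta)$ has the sign of $\beta-\beta^*$, and (F2) gives the first claim. At $\beta^*$, (F1) shows that $\ker L=\spn(\bv)$ and that \eqref{eq:J0} has a simple zero eigenvalue, all others having negative real part. Its right and left null vectors are $\bar\bv$ and $(\bw,\bO)$.

\emph{Factorization.} For $\bu\in\R^N$ and small $r$,
\begin{equation}
F(r\bu,rH\bu,\beta)=\big(r\,G(r,\bu,\beta),\,\bO\big), \label{eq:factor}
\end{equation}
where $G$ is the $C^1$ map with components
\[
G_j=\beta(1-ru_j)\,\alpha_j\big(r(H\bu)_j\big)(A\bu)_j-\delta_ju_j.
\]
We have $G(0,\bu,\beta)=L_\beta\bu$. At $(0,\bv,\beta^*)$, therefore, $G=\bO$ and
\begin{equation}
G_\bu=L,\qquad \bw^TG_\beta=K_0,\qquad \bw^TG_r=\beta^*K, \label{eq:partials}
\end{equation}
the last by the product rule.

\emph{Part 1).} Restrict $\bu$ to the hyperplane $\bw^T\bu=1$. The derivative of $G$ in the $N$ variables $(\bu,\beta)$ is invertible at $(0,\bv,\beta^*)$. Indeed, suppose $L\by+bG_\beta=\bO$ with $\bw^T\by=0$. Multiplying by $\bw^T$ gives $b=0$, so $\by\in\spn(\bv)$ and hence $\by=\bO$. By the implicit function theorem, the nearby zeros of $G$ form a $C^1$ curve $(r,\bu(r),\beta(r))$. Set $\bp(r)=r\bu(r)$. Differentiating $G=\bO$ along the curve at $r=0$ and multiplying by $\bw^T$ gives $\beta^*K+K_0\beta'(0)=0$. This proves \eqref{eq:branch}.

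Conversely, a nonzero equilibrium has $\bq=H\bp$, $\bp\ne\bO$, and $G(|\bp|,\bp/|\bp|,\beta)=\bO$. As $(\bp,\beta)\to(\bO,\beta^*)$, every limit point of $\bp/|\bp|$ thus lies in $\ker L$ and equals $\pm\bv/|\bv|$. So $r=\bw^T\bp$ is eventually nonzero and $\bp/r\to\bv$. By uniqueness in the implicit function theorem, the equilibrium is on the curve.

\emph{Part 2).} Let $J(r)$ be the Jacobian of \eqref{eq:p},\eqref{eq:q} along the curve. Differentiate \eqref{eq:factor} in $r$ with $\bu$ and $\beta$ held fixed, and then evaluate on the curve, where $G=\bO$. As in \eqref{eq:scalar},
\begin{equation}
J(r)\begin{pmatrix}\bu\\ H\bu\end{pmatrix}=r\begin{pmatrix}G_r\\ \bO\end{pmatrix}. \label{eq:key}
\end{equation}
By (F3), the eigenvalues of $J(r)$ have negative real part, except possibly for one real eigenvalue $\lambda(r)$ with left eigenvector $\bz(r)\to(\bw,\bO)$. Pairing \eqref{eq:key} with $\bz(r)$ gives, as $r\to0$,
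\[
\frac{\lambda(r)}{r}=\frac{\langle\bz(r),(G_r,\bO)\rangle}{\langle\bz(r),(\bu,H\bu)\rangle}\longrightarrow\frac{\beta^*K}{\bw^T\bv}=\beta^*K.
\]
By \eqref{eq:branch}, $\lambda(r)$ and $\beta(r)-\beta^*$ have opposite signs for small $r\ne0$, and every entry of $\bp(r)$ has the sign of $r$. Now (F2) gives 2).

\emph{Part 3).} Append the equation $\dot\beta=0$. Since $F(\bO,\bO,\beta)=\bO$ for all $\beta$, the center subspace at $(\bO,\bO,\beta^*)$ is $\spn(\bar\bv)\times\R$. The curve consists of equilibria, so (F4) applies.
\end{proof}

The two special cases of \cite[Corollary IV.1]{source} can be read from \eqref{eq:K} and the definition of $L$.

\begin{corollary}\label{cor}
1) If all $\alpha_j'(0)\le0$, then $K<0$, so the bifurcating EE lie above $\beta^*$ and are locally exponentially stable. 2) If all $\delta_j=\delta$ and $\alpha_j(0)=1$, then $\beta^*=\delta/\rho(A)$ and $A\bv=\rho(A)\bv$.
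\end{corollary}

\begin{remark}[The original statement]
In the arXiv text of \cite[Theorem IV.2]{source}, we read ``$\bar\beta<0$'' as $\bar\beta<\bar\beta^*$, and we take the stability of the branch to be as specified in the last sentence of that theorem. One substantive difference remains. In place of $K$, it uses
\[
K_1=K-\sum_jw_j(A\bv)_j\,\alpha_j(0)v_j<K,
\]
because its second-derivative calculation counts the mixed $\bp,\bq$ term once instead of twice. Theorem~\ref{thm:main} gives the original conclusion whenever $K_1$ and $K$ have the same sign. This includes every case with $K_1>0$ and every case in Corollary~\ref{cor}, part 1).

The only other possibility with $K_1\neq0$ is $K_1<0\le K$. If $K=0$, the proof of part 1) of Theorem~\ref{thm:main} still applies and gives $\beta'(0)=0$, so the bifurcation is degenerate. If $K>0$, the original conclusion is reversed. For example, take
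\[
A=\hat A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad \delta_j=1,\quad \alpha_j(s)=\frac{2+3s}{5}.
\]
With $\bv=2\bw=\mathbf1$ we get $\beta^*=5/2$, $K_1=-1/5$, and $K=1/5$. Direct substitution shows that $\bp=\bq=r\mathbf1$ is an equilibrium at $\beta=5/(2+r-3r^2)$. For $0<r<1/3$ this is below $\beta^*$, although $K_1<0$.
\end{remark}

\section{Risk aversion away from the threshold}

In this section we treat the companion results of \cite{source}. Neither is needed for Theorem~\ref{thm:main}. We begin with the comparison to network SIS, which is \eqref{eq:p} with all $\alpha_j\equiv1$. It is proved for uniform equilibria on regular graphs in \cite[Theorem V.3]{source}, where irregular graphs are left to future work. The usual ratio argument for SIS-type systems (cf.\ \cite{LY,smith}) covers both.

\begin{theorem}[Comparison with SIS]
Under the assumptions of Section~\ref{sec:model}, let $\bar\bp\succ\bO$ be an equilibrium of network SIS with the same $A,D,\beta$. Every EE $(\bp,\bq)$ of \eqref{eq:p},\eqref{eq:q} satisfies $\bp\preceq\bar\bp$.
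\end{theorem}

\begin{proof}
Suppose $t=\max_k p_k/\bar p_k>1$, attained at $j$. Using $\alpha_j\le1$, $\bp\preceq t\bar\bp$, and $p_j>\bar p_j$, we reach the contradiction
\begin{align*}
\delta_jp_j&\le\beta(1-p_j)\,t(A\bar\bp)_j\\
&<\beta(1-\bar p_j)\,t(A\bar\bp)_j=\delta_jp_j.\qedhere
\end{align*}
\end{proof}

Next, let both graphs be undirected and regular, with degrees $d$ and $\hat d$. Let $\delta_j=\delta$ and $\alpha_j=\alpha$, with $\alpha'<0$ on $(0,1)$. Then $(1-p)\alpha(p)$ decreases strictly from $\alpha(0)$ to $0$. So each $\beta>\beta^*=\delta/(d\alpha(0))$ has exactly one uniform EE $(p\mathbf1,p\mathbf1)$, given by $\beta d(1-p)\alpha(p)=\delta$.

\begin{theorem}[Stability of the uniform EE]
For identical risk averters on undirected regular graphs as above, set
\[
g(p)=(1-p)\,\lambda_{\max}\!\Big(\frac Ad+\frac{p\,\alpha'(p)}{\alpha(p)}\frac{\hat A}{\hat d}\Big)-1.
\]
For every $\tau>0$, the uniform EE is locally exponentially stable if $g(p)<0$ and unstable if $g(p)>0$.
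\end{theorem}

\begin{proof}
We use the classical argument for damped oscillators; see \cite{TM}. Put $c=\delta p\alpha'(p)/\alpha(p)$ and $B=\delta\big(\frac{1}{1-p}I-\frac1dA\big)$. Both $B$ and $H$ are symmetric, and $B$ is positive definite since $\rho(A)=d$. The Jacobian at the uniform EE is
\[
\begin{pmatrix}-B&cI\\ H/\tau&-I/\tau\end{pmatrix}.
\]
Eliminating the second block shows that a number $\lambda$ with $\operatorname{Re}\lambda\ge0$ is an eigenvalue exactly when
\[
Q(\lambda)=\tau\lambda^2I+\lambda(I+\tau B)+B-cH
\]
is singular. The least eigenvalue of $Q(0)$ is $-\delta g(p)/(1-p)$.

If $g(p)<0$, then for every complex $\by\ne\bO$ the quadratic $\by^*Q(\lambda)\by$ has positive coefficients. Its roots have negative real part, so $Q(\lambda)$ is nonsingular for $\operatorname{Re}\lambda\ge0$. If $g(p)>0$, the least eigenvalue of $Q(\lambda)$ is negative at $\lambda=0$ and positive for large real $\lambda$, so it vanishes at some $\lambda>0$. In both cases (F2) applies.
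\end{proof}

The test function in \cite[Theorem V.4]{source} equals $g(p)+(1-\delta)p$. It agrees with ours at $\delta=1$, the value for which it is plotted there. That theorem locates the loss of stability at the first zero of the test function, which presumes a change of sign. We have stated the test in terms of the sign itself.

\section{Discussion}

We derived the endemic branch of network actSIS, its direction, and its stability from the factorization \eqref{eq:factor}. The implicit function theorem gives the branch. The single first derivative $\bw^TG_r=\beta^*K$, when nonzero, decides both its direction and, through \eqref{eq:key}, its stability. One derivative of the risk responses suffices because each $\alpha_j$ multiplies a term linear in $\bp$, so dividing by $r$ costs no regularity. We have not classified the degenerate case $K=0$, or analyzed the nonuniform equilibria seen in the simulations of \cite{source}.

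\end{document}
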